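\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Lc}{\mathrm{Lip}_{c}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}

\title{Optimal compliance without connectedness:\\ purely unrectifiable minimizers at $p=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bulanyi proved that for $p>N-1$ the $p$-compliance problem with length penalization in $\R^N$ has no solution once connectedness is dropped. We determine how far this extends among isotropic convex energy densities $\Phi(|\nabla u|)$, for loads in $L^N$. A minimizer that does better than the empty set exists if and only if $N=2$, $\Phi$ is linear and the empty set has nonzero compliance. In that case every minimizer is purely unrectifiable, and it is shorter than the infimum over rectifiable sets by exactly the factor $2/\pi$. We treat more generally the penalization by $\Hs^d$, $0<d\le N-1$, and identify the infimum in all cases.
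\end{abstract}

\section{Introduction}

Fix an integer $N\ge2$, a bounded open set $\Omega\subset\R^N$ and a load $f\in L^N(\Omega)$, $f\neq0$. Let $\Phi:[0,+\infty)\to[0,+\infty)$ be convex and not identically zero, with $\Phi(0)=0$. Its extreme slopes are
\[
b=\lim_{t\to0+}\frac{\Phi(t)}{t}\in[0,+\infty),\qquad a=\lim_{t\to+\infty}\frac{\Phi(t)}{t}\in(0,+\infty].
\]
Thus $b\le a$, with equality exactly when $\Phi$ is linear. Writing $\Lc$ for compactly supported Lipschitz functions, we define the compliance of a closed set $\Sigma\subset\overline\Omega$ by
\[
C_\Phi(\Sigma)=\sup\bigl\{W(u):u\in\Lc(\Omega\setminus\Sigma)\bigr\}\in[0,+\infty],\qquad
W(u)=\int_\Omega fu\,dx-\int_\Omega\Phi(|\nabla u|)\,dx .
\]
The choice $\Phi(t)=t^p/p$ gives the $p$-compliance. For $0<d\le N-1$ we consider two problems in which no connectedness is required. The case of length is $d=1$.

\begin{problem}\label{P1}
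Given $\lambda>0$, minimize $C_\Phi(\Sigma)+\lambda\Hs^d(\Sigma)$ over all closed sets $\Sigma\subset\overline\Omega$.
\end{problem}

\begin{problem}\label{P2}
Given $L>0$, minimize $C_\Phi(\Sigma)$ over all closed sets $\Sigma\subset\overline\Omega$ with $\Hs^d(\Sigma)\le L$.
\end{problem}

For $d=1$ and $\Phi(t)=t^p/p$ with $p>N-1$, the versions of these problems for connected sets have solutions; see \cite{BS,CLLS,BL}. Bulanyi \cite{Bul} showed that without connectedness both infima are zero and are not attained, because a fine grid of very short segments carries any load at almost no cost. For $1<p\le N-1$, sets of finite length do not affect the compliance. So for no $p>1$ does Problem~\ref{P1} have a \emph{nontrivial} solution, by which we mean one whose cost is strictly smaller than that of the empty set. Other work on optimal Dirichlet sets restricts the geometry of the competitors: they are connected in \cite{TZ}, and unions of a given number of balls of given radius in \cite{BSV}.

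Our aim is to find the exact range of this nonexistence phenomenon. We show that it extends to every $\Phi$ and every $d$ with one exception, $p=1$ and $d=N-1$, where solutions exist and are all fractal.

It is known that the perimeter treats unrectifiable obstacles differently from rectifiable ones. The measure introduced by De Giorgi for thin obstacles is comparable to $\Hs^{N-1}$ and equals $2\Hs^{N-1}$ on regular hypersurfaces \cite{DCP}, and Hutchinson \cite{Hut} showed that this equality fails for general sets. See also \cite{KKST}, and \cite{Sch} for the role of the constant $2$ in perimeter problems with measure data. That discrepancy is behind the two constants in our results, and we do not claim it as new. What we add is that it decides a shape optimization problem: for every load in $L^N$ the better constant is achieved exactly, by a compact set, and this is peculiar to linear $\Phi$.

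Let $\omega_k$ be the volume of the unit ball of $\R^k$ and put $\kappa_N=N\omega_N/\omega_{N-1}>2$, so that $\kappa_2=\pi$. The optimal values will be expressed through two concave maximization problems in which no set appears:
\begin{align*}
m(M)&=\sup\bigl\{W(u):u\in\Lc(\Omega),\ |u|\le M\bigr\}\qquad(M\ge0),\\
D(f)&=\sup\Bigl\{\int_\Omega fu\,dx-\int_\Omega|\nabla u|\,dx:u\in\Lc(\Omega),\ |u|\le1\Bigr\}.
\end{align*}

If $\Phi(t)=t$, the compliance is $0$ or $+\infty$, and Problem~\ref{P1} asks for the smallest closed set of zero compliance. The empty set has zero compliance if and only if $D(f)=0$.

\begin{theorem}\label{T1}
Let $d=N-1$, $\Phi(t)=t$ and $f\in L^N(\Omega)$. Then Problem~\ref{P1} has a solution which is a compact subset of $\Omega$. Every solution $\Sigma$ is purely $(N-1)$-unrectifiable and satisfies
\[
\Hs^{N-1}(\Sigma)=D(f)/\kappa_N .
\]
\end{theorem}

The exponent $N$ in the assumption on $f$ cannot be lowered (Remark~\ref{R:sharp}). For $p>1$, minimizing the $p$-compliance amounts to minimizing the norm of $f$ in the dual of $W^{1,p}_0(\Omega\setminus\Sigma)$. For $p=1$ the reciprocal of this norm is
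\[
h_f(\Sigma)=\sup\Bigl\{\Lambda\ge0:\Lambda\int_\Omega fu\,dx\le\int_\Omega|\nabla u|\,dx\ \text{ for all }u\in\Lc(\Omega\setminus\Sigma)\Bigr\},
\]
which for $f=1$ is the Cheeger constant of $\Omega\setminus\Sigma$.

\begin{cor}\label{C1}
For every $L>0$, the functional $h_f$ attains its maximum over closed sets $\Sigma\subset\overline\Omega$ with $\Hs^{N-1}(\Sigma)\le L$. The maximum is the unique $\Lambda>0$ with $D(\Lambda f)=\kappa_NL$. Every maximizer is purely $(N-1)$-unrectifiable and has measure $L$.
\end{cor}

In the next statement we use the conventions $\lambda/\infty=0$, $L_0=+\infty$ and $L_\infty=0$, and we put $L_t=D(f/t)/\kappa_N$ for $0<t<+\infty$.

\begin{theorem}\label{T2}
Let $d=N-1$ and $f\in L^N(\Omega)$, $f\ne0$.
\begin{enumerate}[label=(\roman*)]
\item The infimum in Problem~\ref{P1} is $m\bigl(\lambda/(\kappa_Na)\bigr)$. Over rectifiable closed sets it is $m\bigl(\lambda/(2a)\bigr)$.
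\item If $\Phi$ is not linear, Problem~\ref{P1} has no nontrivial solution.
\item If $L<L_a$, every competitor in Problem~\ref{P2} has infinite compliance. If $L>L_a$, the infimum is $\sup_{M\ge0}\bigl(m(M)-\kappa_NaLM\bigr)$ when $a<+\infty$ and $0$ when $a=+\infty$, and it is attained if and only if $L\ge L_b$.
\end{enumerate}
\end{theorem}

For $\Phi(t)=t$, part (i) says that the infimum of $\Hs^{N-1}$ over rectifiable closed sets of zero compliance is $D(f)/2$. For example, let $\Omega$ be the unit disc and $f=1$. The coarea formula and the isoperimetric inequality give $D(\Lambda f)=\pi(\Lambda-2)_+$. Hence the largest Cheeger constant obtainable by removing a closed set of length $L$ from the disc is exactly $2+L$, whereas the supremum over rectifiable closed sets is $2+2L/\pi$.

For $d<N-1$, put $N'=N/(N-1)$ and $\Phi^*(s)=\sup_{t\ge0}(st-\Phi(t))$, and let
\[
\gamma=\frac{d}{(N-1)(N-1-d)},\qquad J(s)=\int_1^s\frac{\Phi^*(\sigma)}{\sigma^{N'+1}}\,d\sigma,\qquad
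\Theta=\liminf_{s\to+\infty}s^{-\gamma}J(s)\in[0,+\infty].
\]

\begin{theorem}\label{T3}
Let $0<d<N-1$ and $f\in L^N(\Omega)$, $f\ne0$.
\begin{enumerate}[label=(\roman*)]
\item If $\Theta>0$, then $C_\Phi(\Sigma)=C_\Phi(\emptyset)$ for every closed $\Sigma\subset\overline\Omega$ with $\Hs^d(\Sigma)<+\infty$.
\item If $\Theta=0$, there are compact sets with $\Hs^d(\Sigma)=0$ and arbitrarily small compliance. Neither problem has a solution unless $C_\Phi(\emptyset)=0$.
\end{enumerate}
\end{theorem}

Since $\gamma+N'$ is the exponent conjugate to $N-d$, case (i) occurs if $\Phi(t)=O(t^{N-d})$ at infinity, and case (ii) if $\Phi(t)/t^{N-d}\to+\infty$. Theorem~\ref{T3} is in the spirit of the classical comparisons between capacities and Hausdorff measures (see \cite[Chapter 5]{AH}, and \cite{BO} for Orlicz capacities). It is needed here because the classification requires an alternative with no gap and no doubling condition.

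Together, the three theorems show that \emph{Problem~\ref{P1} has a nontrivial solution if and only if $d=N-1$, $\Phi$ is linear and $C_\Phi(\emptyset)\ne0$}. (The case $\Phi(t)=at$ reduces to $a=1$ on replacing $f$ by $f/a$.) For loads in $L^N$ they contain the nonexistence results of \cite{Bul}, where a weaker integrability condition depending on $p$ is allowed.

\section{Preliminaries}

Functions on $\Omega$ are extended by zero, and divergences are distributional. We write $\|\cdot\|_q$ for the $L^q$ norm, $\|\mu\|$ for the total variation of a measure, $|F|$ for Lebesgue measure and $P(F)=|D1_F|(\R^N)$ for the perimeter. Standard facts on sets of finite perimeter are taken from \cite{Mag}. With $I_N=N\omega_N^{1/N}$, the inequalities of H\"older and Sobolev give
\begin{equation}\label{sob}
\int|gu|\,dx\le I_N^{-1}\|g\|_{L^N(\{u\ne0\})}\,|Du|(\R^N)
\end{equation}
for $g\in L^N(\R^N)$ and compactly supported $u\in BV(\R^N)$.

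By convexity, $\Phi(t)\ge bt$, and $\Phi(t+t')\le\Phi(t)+at'$ if $a<+\infty$. The function $\Phi^*$ is convex and nondecreasing on $[0,+\infty)$ and vanishes at $0$. It is Lipschitz on $[0,\beta]$ for each $\beta<a$, and infinite on $(a,+\infty)$. The function $m$ is concave and nondecreasing, $0\le m(M)\le M\|f\|_1$, and $\sup m=C_\Phi(\emptyset)$. For a bounded vector field $z$, Young's inequality shows that
\begin{equation}\label{weak}
f+\dv z=0\ \text{ in }\Omega\setminus\Sigma\quad\Longrightarrow\quad C_\Phi(\Sigma)\le\int_\Omega\Phi^*(|z|)\,dx .
\end{equation}
As in \cite{Bul}, our upper bounds come from building such fields cube by cube. The initial fields are supplied by duality, in the manner of the continuous max-flow min-cut theorem \cite{Str,Gri}. We use the following form of the minimax theorem.

\begin{theorem}[\cite{Fan}]\label{minimax}
Let $X$ be a compact convex subset of a Hausdorff topological vector space and $Y$ a convex subset of a vector space. If $\mathcal L:X\times Y\to\R$ is concave and upper semicontinuous in the first variable and convex in the second, then $\sup_X\inf_Y\mathcal L=\inf_Y\max_X\mathcal L$, and the supremum on the left is attained.
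\end{theorem}

The first part of the next proposition is well known; see \cite{BB} for much stronger results.

\begin{prop}\label{div}
\begin{enumerate}[label=(\roman*)]
\item If $Q$ is a cube and $g\in L^N(Q)$ has mean zero, there is a field $y$ vanishing outside $Q$ with $\dv y=g1_Q$ in $\R^N$ and $\|y\|_\infty\le C(N)\|g\|_{L^N(Q)}$.
\item Let $g\in L^N(\R^N)$ have compact support and let $\varrho_t$ be a standard mollifier supported in $B_t$. There are fields $y_t$, supported within distance $C(N)t$ of $\spt g$, with $\dv y_t=\varrho_t*g-g$ and $\|y_t\|_\infty\to0$ as $t\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
By the Sobolev--Poincar\'e inequality, $|\int_Qgu|\le C(N)\|g\|_{L^N(Q)}\|\nabla u\|_{L^1(Q)}$ for all $u\in C_c^\infty(\R^N)$, so (i) follows from the Hahn--Banach theorem. For (ii), take a grid of cubes $Q$ of side $t$, apply (i) to $\varrho_t*(g1_Q)-g1_Q$ in the concentric cube of side $3t$, and add the results. The enlarged cubes overlap at most $3^N$ times, and $\max_Q\|g\|_{L^N(Q)}\to0$.
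\end{proof}

A set is called rectifiable if it is covered, up to an $\Hs^{N-1}$-null set, by countably many $C^1$ hypersurfaces. It is called purely unrectifiable if it meets every such hypersurface in a null set. A compact set $\Sigma$ with $\Hs^{N-1}(\Sigma)<+\infty$ is the disjoint union of a rectifiable Borel set $\Sigma^r$ and a purely unrectifiable Borel set $\Sigma^u$. We put
\[
\mathcal P(\Sigma)=2\Hs^{N-1}(\Sigma^r)+\kappa_N\Hs^{N-1}(\Sigma^u).
\]
The following is a form of the classical upper bound for De Giorgi's measure. We include the proof because the constants matter.

\begin{prop}\label{cut}
Let $\Sigma$ be compact with $\Hs^{N-1}(\Sigma)<+\infty$, and let $\varepsilon>0$. There is $\eta\in C_c^\infty(\R^N;[0,1])$, equal to $1$ near $\Sigma$, with $\int|\nabla\eta|\le\mathcal P(\Sigma)+\varepsilon$ and $\int|f|\eta\le\varepsilon$.
\end{prop}

\begin{proof}
Fix $\delta>0$. Up to measure $\delta$, the set $\Sigma^r$ is a finite disjoint union of compact sets $K_j$, each lying on the graph of a $C^1$ function $\varphi_j$ in suitable coordinates. Enclose $K_j$ in the open set $\{x'\in O_j,\ |x_N-\varphi_j(x')|<t\}$, where $O_j$ is a smooth neighborhood of the projection of $K_j$. If first the $O_j$ and then $t$ are small enough, these sets lie within distance $\delta$ of $\Sigma$ and have total perimeter at most $2\Hs^{N-1}(\Sigma^r)+\delta$.

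The part of $\Sigma$ that they leave uncovered is compact. It is covered by finitely many open convex sets $A_i$ of diameter less than $\delta$, each meeting $\Sigma$, with
\[
\sum_i\omega_{N-1}(\diam A_i/2)^{N-1}\le\Hs^{N-1}(\Sigma^u)+2\delta .
\]
By Cauchy's formula, $P(A_i)$ is $\kappa_N$ times the mean area of the projections of $A_i$ on hyperplanes. By the isodiametric inequality, each projection has area at most $\omega_{N-1}(\diam A_i/2)^{N-1}$. So the union of all our sets is an open neighborhood of $\Sigma$ of perimeter at most $\mathcal P(\Sigma)+C(N)\delta$. Let $\eta$ be a fine mollification of its indicator function. Since $|\Sigma|=0$, we have $\int|f|\eta\to0$ as $\delta\to0$.
\end{proof}

\section{Proofs of Theorem~\ref{T1} and Corollary~\ref{C1}}

We begin with lower bounds. They are stated for general $\Phi$, since they also serve in Section~\ref{S4}.

\begin{lemma}\label{trunc}
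Let $M\ge0$ and let $\psi\in\Lc(\R^N)$ be nonnegative, with $\psi\ge M$ near the closed set $\Sigma\subset\overline\Omega$. Then
\[
C_\Phi(\Sigma)\ge m(M)-\int|f|\min\{\psi,M\}\,dx-\int\Phi(|\nabla\psi|)\,dx .
\]
\end{lemma}

\begin{proof}
Let $u\in\Lc(\Omega)$ with $|u|\le M$. Put $\zeta=(M-\psi)_+$ and $v=\max\{-\zeta,\min\{u,\zeta\}\}$. Then $v\in\Lc(\Omega\setminus\Sigma)$ and $|u-v|\le\min\{\psi,M\}$. Almost everywhere $\nabla v$ is one of $\nabla u$, $\pm\nabla\psi$, $0$, so $\Phi(|\nabla v|)\le\Phi(|\nabla u|)+\Phi(|\nabla\psi|)$. Now use $C_\Phi(\Sigma)\ge W(v)$ and take the supremum over $u$.
\end{proof}

\begin{lemma}\label{lower}
Let $a<+\infty$ and $M>0$, and let $\Sigma\subset\overline\Omega$ be closed with $\Hs^{N-1}(\Sigma)<+\infty$. Then
\[
C_\Phi(\Sigma)\ge m(M)-aM\mathcal P(\Sigma).
\]
The inequality is strict if $b<a$ and $\Hs^{N-1}(\Sigma)>0$. If $\Hs^{N-1}(\Sigma)=0$, then $C_\Phi(\Sigma)=C_\Phi(\emptyset)$.
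\end{lemma}

\begin{proof}
Let $\eta$ and $\eta'$ be given by Proposition~\ref{cut} for $\varepsilon$ and $\varepsilon'$. For $0\le\tau\le M$, apply Lemma~\ref{trunc} to $\psi=\tau\eta+(M-\tau)\eta'$. We have $\Phi(|\nabla\psi|)\le\Phi(\tau|\nabla\eta|)+a(M-\tau)|\nabla\eta'|$, so letting $\varepsilon'\to0$ gives
\[
C_\Phi(\Sigma)\ge m(M)-\tau\varepsilon-\int\Phi(\tau|\nabla\eta|)\,dx-a(M-\tau)\mathcal P(\Sigma).
\]
For $\tau=0$ this is the first assertion. The right derivative of the right-hand side at $\tau=0$ is
\[
a\mathcal P(\Sigma)-\varepsilon-b\int|\nabla\eta|\,dx\ge(a-b)\mathcal P(\Sigma)-(1+b)\varepsilon ,
\]
which is positive for small $\varepsilon$ under the assumptions of the second assertion. The third follows from the first by letting $M\to+\infty$.
\end{proof}

\begin{rem}\label{zero}
Testing with $tu$, $t\to0+$, and using $\Phi(t)\ge bt$ for the converse, we see that
\[
C_\Phi(\Sigma)=0\quad\Longleftrightarrow\quad\int fu\,dx\le b\int|\nabla u|\,dx\ \text{ for all }u\in\Lc(\Omega\setminus\Sigma).
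\]
Suppose that this holds and that $\Hs^{N-1}(\Sigma)<+\infty$. Then $b>0$, because $f\ne0$ and $|\Sigma|=0$. Lemma~\ref{lower}, for the density $t$, the load $f/b$ and $M=1$, gives
\begin{equation}\label{lb}
D(f/b)\le2\Hs^{N-1}(\Sigma^r)+\kappa_N\Hs^{N-1}(\Sigma^u).
\end{equation}
In particular, if $C_\Phi(\Sigma)=\Hs^{N-1}(\Sigma)=0$, then $D(f/b)=0$ and therefore $C_\Phi(\emptyset)=0$.
\end{rem}

We must construct a set that gives equality in \eqref{lb} and has no rectifiable part. We start from a field $z$ with $|z|\le1$ whose reaction $f+\dv z$ is a measure, and concentrate this measure on smaller and smaller balls. Each ball absorbs a flux almost equal to its perimeter. The next lemma moves the reaction within one cube.

\begin{lemma}\label{cube}
Let $Q$ be a cube of side $\ell$ centered at $0$, and let $|g|\le\Gamma$ on $Q$. Let $V$ be a bounded field on $\R^N$ with $|V(x)|\le\Gamma\ell^N|x|^{1-N}$, whose divergence is a measure supported in $B_{\ell/4}$ with total mass $\int_Qg$. Then there is a field $v$ vanishing outside $Q$ such that
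\[
\dv v=\dv V-g1_Q\ \text{ in }\R^N,\qquad |v|\le|V|+C(N)\Gamma\ell .
\]
\end{lemma}

\begin{proof}
Take $\zeta\in C_c^\infty(B_{\ell/2};[0,1])$ with $\zeta=1$ on $B_{\ell/4}$ and $|\nabla\zeta|\le8/\ell$. Then $\dv(\zeta V)=\dv V+V\cdot\nabla\zeta$. The function $g+V\cdot\nabla\zeta$ therefore has mean zero on $Q$, and it is bounded by $C(N)\Gamma$. By Proposition~\ref{div}(i) it is the divergence of a field $y$ that vanishes outside $Q$ and satisfies $|y|\le C(N)\Gamma\ell$. Take $v=\zeta V-y$.
\end{proof}

We use two model sets $S$. One is the closed unit ball, for which we put $c_S=N\omega_N$. The other is the flat disc $\overline B_1\cap\{x_N=0\}$, for which $c_S=2\omega_{N-1}$.

\begin{lemma}\label{step}
Let $U\subset\Omega$ be open, $z\in L^\infty(\Omega;\R^N)$, and $\mu$ a finite signed measure with compact support in $U$. Assume that
\begin{equation}\label{hyp}
|z|\le1\ \text{ in }\Omega,\qquad\|z\|_{L^\infty(U)}<1,\qquad f+\dv z=\mu\ \text{ in }\Omega .
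\end{equation}
Let $S$ be a model set and $\varepsilon>0$. Then there are a pair $(\tilde z,\tilde\mu)$ satisfying \eqref{hyp} and finitely many balls $\overline B_{r_i}(x_i)\subset U$ with $r_i<\varepsilon$, such that
\[
\|\tilde z-z\|_1\le\varepsilon,\qquad\|\tilde\mu\|\le\|\mu\|,\qquad\spt\tilde\mu\subset\bigcup_i(x_i+r_iS),\qquad c_S\sum_ir_i^{N-1}\le\|\mu\|+\varepsilon .
\]
The same holds if the equation in \eqref{hyp} is replaced by $f+\dv z\le\mu$, in both the hypothesis and the conclusion.
\end{lemma}

\begin{proof}
We treat both versions at once by writing $f+\dv z=\mu-\nu$. Here $\nu$ is a nonnegative Radon measure on $\Omega$, which is zero in the first version.

\emph{Step 1. The model field.} There are $\theta\in(\|z\|_{L^\infty(U)},1)$ and a field $V$ on $\R^N$ with $|V(x)|\le\min\{\theta,C|x|^{1-N}\}$, whose divergence is a nonnegative measure on $S$ of mass $c'>0$ satisfying $c_S\|\mu\|/c'\le\|\mu\|+\varepsilon$.

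For the ball take $V(x)=\theta x/\max\{1,|x|\}^N$, so that $c'=\theta c_S$. For the disc, let $H>0$ and put
\[
V(x)=\frac{\theta H^{N-1}}{\sqrt{1+H^{-2}}}\;\frac{x+He_N}{(x_N+H)^N}\qquad\text{if }x_N>0\text{ and }H|x'|<x_N+H .
\]
Put $V=0$ in the rest of the upper half-space, and extend $V$ by mirror symmetry. This field is divergence free in the two truncated cones and tangent to their lateral boundaries. Its divergence is thus the jump of its normal component across the disc, of mass $c'=\theta c_S/\sqrt{1+H^{-2}}$. In both cases it suffices to take $\theta$ close to $1$ and, for the disc, $H$ large.

\emph{Step 2. Smoothing.} Take $\phi\in C_c^\infty(U;[0,1])$ equal to $1$ near $\spt\mu$, and put $f_1=\phi f-z\cdot\nabla\phi\in L^N$. Then
\[
\dv(\phi z)=\mu-f_1-\phi\nu,\qquad\dv\bigl((1-\phi)z\bigr)=f_1-f-(1-\phi)\nu .
\]
Let $z_1=(1-\phi)z+\varrho_t*(\phi z)$ and $g=\varrho_t*\mu$. Let $y$ be the field given by Proposition~\ref{div}(ii), with $\dv y=\varrho_t*f_1-f_1$. We obtain
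\[
f+\dv(z_1+y)=g-\nu_1,\qquad\nu_1=(1-\phi)\nu+\varrho_t*(\phi\nu)\ge0 .
\]
On $U$ we have $|z_1|\le\|z\|_{L^\infty(U)}(1-\phi+\varrho_t*\phi)$. Hence we can fix $t$ so small that $z_1+y=z$ outside $U$, that $\spt g\subset U$ and $z_1$ is smooth near $\spt g$, and that
\[
\|z_1\|_{L^\infty(U)}\le\theta,\qquad\|y\|_\infty<1-\theta,\qquad\|z_1+y-z\|_1<\varepsilon .
\]

\emph{Step 3. Concentration.} Consider the closed cubes $Q$ of a grid of side $\ell$ that meet $\spt g$. For small $\ell$ they lie in a fixed compact subset of $U$ on which $z_1$ is continuous, and there are at most $|\Omega|\ell^{-N}$ of them. Below, the constants $C$ do not depend on $\ell$ or $Q$, and $o(1)$ refers to $\ell\to0$, uniformly in $Q$.

Fix $Q$ and take its center as the origin. Put $g_Q=\int_Qg$ and define $r_Q$ by $c'r_Q^{N-1}=|g_Q|$, so that $r_Q\le C\ell^{N'}=o(\ell)$. Apply Lemma~\ref{cube} to the field $\operatorname{sgn}(g_Q)V(x/r_Q)$, understood as $0$ if $g_Q=0$. This gives a field $v_Q$ vanishing outside $Q$ with
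\begin{equation}\label{vQ}
\dv v_Q=\mu_Q-g1_Q,\qquad|v_Q(x)|\le\min\{\theta,C\ell^N|x|^{1-N}\}+C\ell ,
\end{equation}
where $\mu_Q$ is a measure on $r_QS$ with $\|\mu_Q\|=|g_Q|$.

\emph{Step 4. Making room for $v_Q$.} Near the center of $Q$ the sum $z_1+v_Q$ may have norm larger than $1$, so we divert $z_1$ around the center. Write $\rho=|x|$, $e=x/\rho$, $\xi=z_1(0)$ and $R=\ell^{(1+N')/2}$. Let $\chi(\rho)$ be $0$ for $\rho\le R$, $1$ for $\rho\ge\ell/2$, and affine in $\log\rho$ in between. Then $0\le\rho\chi'\le1/\log(\ell/2R)=o(1)$. Define
\[
w_Q=(\chi-1)\xi+\frac{\rho\chi'}{N-1}\bigl(\xi-(\xi\cdot e)e\bigr).
\]
The first term has divergence $\chi'\,\xi\cdot e$. The field $\xi-(\xi\cdot e)e$ is tangent to the spheres about the origin and has divergence $-(N-1)\,\xi\cdot e/\rho$. Hence $\dv w_Q=0$ in $\R^N$. Moreover $w_Q$ vanishes outside $B_{\ell/2}$, and
\[
|z_1+w_Q|\le\theta\chi+o(1)\quad\text{in }Q .
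\]
Where $\rho\le R$ we have $\chi=0$ and $|v_Q|\le\theta+o(1)$. Where $\rho>R$, \eqref{vQ} gives $|v_Q|\le C\ell^{1/2}$. Thus $|z_1+v_Q+w_Q|\le\theta+o(1)$ in all of $Q$. In $B_{\ell/2}$ we also have
\[
|w_Q|\le\frac{1+\log(\ell/2\rho)}{\log(\ell/2R)},
\]
which together with \eqref{vQ} yields $\int_Q(|v_Q|+|w_Q|)\,dx=o(\ell^N)$.

Put $\tilde z=z_1+y+\sum_Q(v_Q+w_Q)$ and $\tilde\mu=\sum_Q\mu_Q$. Then $f+\dv\tilde z=\tilde\mu-\nu_1$, and $\nu_1=0$ if $\nu=0$. Outside $U$ we have $\tilde z=z$. For small $\ell$ we have $\|\tilde z\|_{L^\infty(U)}\le\theta+\|y\|_\infty+o(1)<1$ and $\|\tilde z-z\|_1\le\varepsilon$. Finally,
\[
c'\sum_Qr_Q^{N-1}=\|\tilde\mu\|=\sum_Q|g_Q|\le\|\mu\| ,
\]
and the choice of $c'$ in Step 1 gives the bound on the radii.
\end{proof}

Since the strict bound on the field is preserved, the lemma can be iterated. For balls this removes the error $\varepsilon$ from the measure.

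\begin{prop}\label{dust}
Under the hypotheses of Lemma~\ref{step}, for each $\varepsilon>0$ there are a compact set $\Sigma\subset U$ and a field $\tilde z$ such that
\[
|\tilde z|\le1,\qquad\|\tilde z-z\|_1\le\varepsilon,\qquad f+\dv\tilde z=0\ \text{ in }\Omega\setminus\Sigma,\qquad\kappa_N\Hs^{N-1}(\Sigma)\le\|\mu\| .
\]
In place of the last condition one can require that $\Sigma$ be a finite union of flat discs with $2\Hs^{N-1}(\Sigma)\le\|\mu\|+\varepsilon$. If only $f+\dv z\le\mu$ is assumed, the same holds with $f+\dv\tilde z\le0$.
\end{prop}

\begin{proof}
For discs, apply Lemma~\ref{step} once. For the main statement, start from $(U_0,z_0,\mu_0)=(U,z,\mu)$. Given $(U_{n-1},z_{n-1},\mu_{n-1})$, apply the lemma with the ball as model and with $\varepsilon_n=2^{-n}\varepsilon$, and call the result $(z_n,\mu_n)$. Enlarge the balls slightly to open balls, still of radii $r_i<\varepsilon_n$, whose union $U_n$ satisfies
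\[
\spt\mu_n\subset U_n\subset\overline{U_n}\subset U_{n-1},\qquad N\omega_N\sum_ir_i^{N-1}\le\|\mu\|+2\varepsilon_n .
\]
Then $(U_n,z_n,\mu_n)$ again satisfies the hypotheses. If some $\mu_n$ vanishes, we stop and take $\Sigma=\emptyset$.

Otherwise let $\Sigma=\bigcap_n\overline{U_n}=\bigcap_nU_n$. The coverings by these balls give $\Hs^{N-1}(\Sigma)\le\omega_{N-1}\|\mu\|/(N\omega_N)$. The fields $z_n$ converge in $L^1$ to a field $\tilde z$ with $|\tilde z|\le1$ and $\|\tilde z-z\|_1\le\varepsilon$. A compact subset of $\Omega\setminus\Sigma$ misses $\spt\mu_n$ for all large $n$, so the equation, or the inequality, passes to the limit in $\Omega\setminus\Sigma$.
\end{proof}

It remains to find a starting pair. Shrinking an optimal field would produce a strict bound, but could increase $\|\mu\|$, and this would give only a minimizing sequence. The next lemma provides the strict bound near $\spt\mu$ at no cost. Let $\mathcal S$ be the family of Borel sets of finite perimeter whose closure lies in $\Omega$, and put
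\[
D^\pm=\sup_{F\in\mathcal S}\Bigl(\pm\int_Ff\,dx-P(F)\Bigr)\in[0,\|f\|_1].
\]

\begin{lemma}\label{slack}
There are an open set $U\subset\Omega$, possibly empty, a nonnegative measure $\mu$ with compact support in $U$, and a field $z$, such that
\[
|z|\le1\ \text{ in }\Omega,\qquad\|z\|_{L^\infty(U)}<1,\qquad f+\dv z\le\mu\ \text{ in }\Omega,\qquad\|\mu\|\le D^+ .
\]
\end{lemma}

\begin{proof}
For a Borel weight $w:\R^N\to[\frac12,1]$, let $G_w(F)=\int w\,d|D1_F|-\int_Ff\,dx$. Write $G$ for the case $w=1$, so that $\inf_{\mathcal S}G=-D^+$. Since $|D1_{F\cap F'}|+|D1_{F\cup F'}|\le|D1_F|+|D1_{F'}|$ as measures,
\begin{equation}\label{sub}
G_w(F\cap F')+G_w(F\cup F')\le G_w(F)+G_w(F').
\end{equation}

\emph{Step 1. The smallest limit of minimizing sequences.} Minimizing sequences for $G$ in $\mathcal S$ have bounded perimeter, hence subsequences converging in $L^1$. All their limits have perimeter at most $\|f\|_1$, and by a diagonal argument they form a closed, hence compact, subset of $L^1$. Let $E\subset\Omega$ be such a limit of least volume, and let $E_n\to E$ be a minimizing sequence. If $(F_n)$ is any minimizing sequence, then so is $(F_n\cap E_n)$, by \eqref{sub}. Therefore $\liminf|F_n\cap E_n|\ge|E|$, which means that
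\begin{equation}\label{least}
|E\setminus F_n|\to0\quad\text{for every minimizing sequence }(F_n).
\end{equation}

\emph{Step 2. Filling a ball.} Let $c_0=(I_N/6N)^N$, and suppose that $F\in\mathcal S$ and
\begin{equation}\label{ball}
\overline B_{2r}(x)\subset\Omega,\qquad\|f\|_{L^N(B_{2r}(x))}\le I_N/4,\qquad|B_{2r}(x)\setminus F|<c_0r^N .
\end{equation}
We claim that for every weight $w$ there is $s\in(r,2r)$ with $G_w(F\cup B_s(x))\le G_w(F)$.

The argument is the usual one for density estimates. Write $B_s=B_s(x)$ and $v(s)=|B_s\setminus F|$. If the claim fails, then $v>0$ on $(r,2r)$, and for almost every $s$ in this interval
\[
0<G_w(F\cup B_s)-G_w(F)\le v'(s)-\tfrac12|D1_F|(B_s)+\tfrac14I_Nv(s)^{1/N'} .
\]
By the isoperimetric inequality, for almost every such $s$,
\[
I_Nv^{1/N'}\le P(B_s\setminus F)=|D1_F|(B_s)+v'\le3v'+\tfrac12I_Nv^{1/N'} .
\]
Thus $(v^{1/N})'\ge I_N/6N$ and $v(2r)\ge c_0r^N$, contrary to \eqref{ball}.

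\emph{Step 3. Lowering the weight.} Choose a compact set $K\subset E$, consisting of points of density one of $E$, with $\|f\|_{L^N(E\setminus K)}<I_N/2$. Cover $K$ by finitely many balls $B_{r_i}(x_i)$ for which \eqref{ball} holds with $E$ in place of $F$, and let $U$ be their union. Put $w_\delta=1-\delta1_U$. We claim that for some $\delta\in(0,\frac12]$,
\begin{equation}\label{same}
G_{w_\delta}(F)\ge-D^+\quad\text{for all }F\in\mathcal S .
\end{equation}

Otherwise there are $\delta_n\to0$ and $F_n\in\mathcal S$ with $G_{w_{\delta_n}}(F_n)<-D^+$. Then $P(F_n)\le2\|f\|_1$, so $G(F_n)\le-D^++2\delta_n\|f\|_1$, and $(F_n)$ is minimizing for $G$. By \eqref{least}, for large $n$ condition \eqref{ball} holds in each of our balls for $F_n$, and hence for every larger set. Applying Step 2 in these balls one after another, we obtain $F'\in\mathcal S$ with $F'\supset U$ and $G_{w_{\delta_n}}(F')<-D^+$. But $|D1_{F'}|(U)=0$, since $U$ is open. So $G(F')=G_{w_{\delta_n}}(F')<-D^+$, which is impossible. From now on $w=w_\delta$, with $\delta$ as in \eqref{same}.

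\emph{Step 4. Sets that avoid $K$.} Let $F\in\mathcal S$ be disjoint from $K$. For large $n$ we have $\|f\|_{L^N(E_n\setminus K)}<I_N/2$, so $G_w(F\cap E_n)\ge0$ by \eqref{sob}. Using \eqref{sub}, \eqref{same} and $G_w\le G$, we get
\[
G_w(F)\ge G_w(F\cap E_n)+G_w(F\cup E_n)-G_w(E_n)\ge-D^+-G(E_n)\longrightarrow0 .
\]
Hence $G_w(F)\ge0$.

\emph{Step 5. Duality.} Let $Y$ be the cone of nonnegative functions in $\Lc(\Omega)$, and read $\max_Ku$ as $0$ if $K$ is empty. For $u\in Y$, the coarea formula, \eqref{same} and Step 4 give
\[
\int w|\nabla u|\,dx-\int fu\,dx=\int_0^\infty G_w(\{u>t\})\,dt\ge-D^+\max_Ku .
\]
Let $X$ be the weak$^*$ compact convex set of pairs $(z,\mu)$ such that $|z|\le w$ a.e.\ in $\Omega$ and $\mu$ is a nonnegative measure on $K$ with $\|\mu\|\le D^+$. Put
\[
\mathcal L((z,\mu),u)=\int z\cdot\nabla u\,dx+\int u\,d\mu-\int fu\,dx .
\]
We have just shown that $\max_X\mathcal L(\cdot,u)\ge0$ for each $u\in Y$. By Theorem~\ref{minimax}, some pair satisfies $\mathcal L((z,\mu),u)\ge0$ for all $u\in Y$. This says that $f+\dv z\le\mu$, and we have $|z|\le1-\delta$ on $U$.
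\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Lemma~\ref{slack} and Proposition~\ref{dust} give a compact set $\Sigma^+\subset\Omega$ with $\kappa_N\Hs^{N-1}(\Sigma^+)\le D^+$, and a field $\tilde z$ with $|\tilde z|\le1$ and $f+\dv\tilde z\le0$ in $\Omega\setminus\Sigma^+$. (If $\mu=0$, take $\Sigma^+=\emptyset$ and $\tilde z=z$.) Consequently
\[
\int fu\,dx\le\int|\nabla u|\,dx\qquad\text{for all nonnegative }u\in\Lc(\Omega\setminus\Sigma^+).
\]
Let $\Sigma^-$ be obtained in the same way from $-f$, and put $\Sigma_0=\Sigma^+\cup\Sigma^-$. Splitting a test function into its positive and negative parts shows that $C_\Phi(\Sigma_0)=0$. Testing the definition of $D(f)$ with mollifications of $1_F-1_{F'}$, where $F,F'\in\mathcal S$, gives $D^++D^-\le D(f)$. Hence $\kappa_N\Hs^{N-1}(\Sigma_0)\le D(f)$.

Any competitor $\Sigma$ of finite cost has zero compliance and finite measure, so \eqref{lb} gives
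\[
\kappa_N\Hs^{N-1}(\Sigma)\ge D(f)+(\kappa_N-2)\Hs^{N-1}(\Sigma^r).
\]
Therefore $\Sigma_0$ is a solution, and every solution satisfies $\kappa_N\Hs^{N-1}(\Sigma)=D(f)$ and $\Hs^{N-1}(\Sigma^r)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
The function $\Lambda\mapsto D(\Lambda f)$ on $[0,+\infty)$ is finite, convex, nonnegative and unbounded, and it vanishes at $0$. It is thus continuous, and strictly increasing where it is positive. So $D(\Lambda f)=\kappa_NL$ has a unique root $\Lambda_L$.

The inequality $h_f(\Sigma)\ge\Lambda$ means that $\Sigma$ has zero compliance for the density $t$ and the load $\Lambda f$. By Theorem~\ref{T1}, a closed set of measure at most $L$ with this property exists if and only if $\Lambda\le\Lambda_L$. For $\Lambda=\Lambda_L$ these sets are exactly the solutions of Problem~\ref{P1} for the load $\Lambda_Lf$, and the same theorem describes them.
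\end{proof}

\begin{rem}\label{R:sharp}
Let $(x_j)$ be dense in $\Omega$ and let $f(x)=\sum_jN|x-x_j|^{-1}1_{\{|x-x_j|<2^{-j}\}}$. This load belongs to $L^q(\Omega)$ for all $q<N$, and $\int_{B_r(x_j)}f>P(B_r)$ for all small $r$. For $\Phi(t)=t$, a closed set of finite compliance must therefore contain every $x_j$, and so it equals $\overline\Omega$.
\end{rem}

\section{Proofs of Theorem~\ref{T2} and Theorem~\ref{T3}}\label{S4}

For $T\ge0$ let $m^*(T)=\sup_{M\ge0}(m(M)-TM)\in[0,+\infty]$. We treat two classes of competitors together: all closed subsets of $\overline\Omega$, for which we put $\kappa=\kappa_N$, and the rectifiable ones, for which $\kappa=2$. In either class, $\mathcal P(\Sigma)\le\kappa\Hs^{N-1}(\Sigma)$ for sets of finite measure.

\begin{lemma}\label{upper}
Let $L>0$, and let $c(L)$ be the infimum of $C_\Phi$ over the sets of the chosen class with $\Hs^{N-1}(\Sigma)\le L$. If $a=+\infty$, then $c(L)=0$. If $a<+\infty$, then $c(L)\le m^*(T)$ whenever $0\le T<\kappa aL$.
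\end{lemma}

\begin{proof}
Put $A=0$ if $a=+\infty$, and $A=m^*(T)$ otherwise. We may assume that $A<+\infty$. For $0<\alpha<a$ let
\[
\Phi_\alpha(t)=\max_{0\le s\le\alpha}\bigl(st-\Phi^*(s)\bigr)\ge0,
\]
and let $W_\alpha$ be the functional $W$ with $\Phi_\alpha$ in place of $\Phi$.

\emph{Step 1.} There are $\alpha\in(0,a)$ and $T'\in[0,\kappa\alpha L)$ such that
\[
W_\alpha(u)\le A+T'\|u\|_\infty\qquad\text{for all }u\in\Lc(\Omega).
\]
If $a=+\infty$, take $T'=\|f\|_1$ and $\alpha$ large. If $a<+\infty$, take $\alpha=\theta a$ and $T'=T+(1-\theta)\|f\|_1$, with $\theta<1$ close to $1$. Indeed, $\Phi^*(\theta s)\le\theta\Phi^*(s)$ implies $\Phi_\alpha\ge\theta\Phi$. Hence $W_\alpha(u)\le\theta W(u)+(1-\theta)\|f\|_1\|u\|_\infty$, while $W(u)\le A+T\|u\|_\infty$.

\emph{Step 2.} Let $\varepsilon>0$. Choose $\delta\in(0,\alpha]$ with $|\Omega|\Phi^*(\delta)\le\varepsilon$, and a nonempty compact set $K\subset\Omega$ with $\|f\|_{L^N(\Omega\setminus K)}\le\delta I_N$. Given $u\in\Lc(\Omega)$, let $u_1$ be its truncation at the levels $\pm\max_K|u|$, and let $u_2=u-u_1$. Then $W_\alpha(u)=W_\alpha(u_1)+W_\alpha(u_2)$. Since $u_2$ vanishes on $K$, \eqref{sob} gives
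\[
W_\alpha(u_2)\le\int_\Omega\bigl(\delta|\nabla u_2|-\Phi_\alpha(|\nabla u_2|)\bigr)\,dx\le\varepsilon .
\]
Together with Step 1 this yields $W_\alpha(u)\le A+\varepsilon+T'\max_K|u|$.

\emph{Step 3.} Apply Theorem~\ref{minimax} with $Y=\Lc(\Omega)$, with $X$ the set of pairs $(z,\mu)$ such that $|z|\le\alpha$ and $\mu$ is a signed measure on $K$ with $\|\mu\|\le T'$, and with
\[
\mathcal L((z,\mu),u)=\int z\cdot\nabla u\,dx+\int u\,d\mu-\int fu\,dx-\int_\Omega\Phi^*(|z|)\,dx .
\]
The last integral is convex and $L^2$-continuous on $\{|z|\le\alpha\}$, hence weak$^*$ lower semicontinuous. By Step 2,
\[
\max_X\mathcal L(\cdot,u)=T'\max_K|u|-W_\alpha(u)\ge-A-\varepsilon .
\]
So some pair satisfies $\mathcal L((z,\mu),u)\ge-A-\varepsilon$ for all $u$. The part of $\mathcal L$ that is linear in $u$ must then vanish, and we get
\[
f+\dv z=\mu,\qquad\int_\Omega\Phi^*(|z|)\,dx\le A+\varepsilon .
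\]

Fix $\beta\in(\alpha,a)$ and apply Proposition~\ref{dust} to $f/\beta$, $z/\beta$ and $\mu/\beta$, with $U=\Omega$. Note that $\|\mu\|/\beta<\kappa L$. We obtain a set $\Sigma$ of the chosen class with $\Hs^{N-1}(\Sigma)\le L$, and a field $\tilde z$ with $|\tilde z|\le\beta$ and $f+\dv\tilde z=0$ in $\Omega\setminus\Sigma$, as close to $z$ in $L^1$ as we wish. Since $\Phi^*$ is Lipschitz on $[0,\beta]$, \eqref{weak} then gives $C_\Phi(\Sigma)\le A+2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
By Remark~\ref{zero} and Theorem~\ref{T1},
\begin{equation}\label{Lb}
\text{some closed set with }\Hs^{N-1}(\Sigma)\le L\text{ has }C_\Phi(\Sigma)=0\quad\Longleftrightarrow\quad L\ge L_b .
\end{equation}

\emph{Case 1: $a=+\infty$.} All the infima vanish by Lemma~\ref{upper}. This proves (i), since $m(0)=0$, and together with \eqref{Lb} it proves (iii). A solution of Problem~\ref{P1} satisfies $C_\Phi(\Sigma)=\Hs^{N-1}(\Sigma)=0$. Then $C_\Phi(\emptyset)=0$ by Remark~\ref{zero}, which proves (ii).

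\emph{Case 2: $a<+\infty$.} Put $M=\lambda/(\kappa a)$. By Lemma~\ref{lower}, every set of the chosen class has cost at least $m(M)$ in Problem~\ref{P1}. Let $T\ge0$ be the slope of a supporting line of the concave function $m$ at $M$, so that $m^*(T)=m(M)-TM$. Letting $L$ decrease to $T/(\kappa a)$ in Lemma~\ref{upper}, we see that the infimum is at most $m^*(T)+\lambda T/(\kappa a)=m(M)$. This proves (i).

If $b<a$, the strict inequality in Lemma~\ref{lower} shows that no set of positive measure is a solution. By the same lemma, a set of measure zero has the cost of the empty set. This proves (ii).

For (iii), the bounds $\alpha t-\Phi^*(\alpha)\le\Phi(t)\le at$, valid for $0<\alpha<a$, give
\[
MaD(f/a)\le m(M)\le M\alpha D(f/\alpha)+|\Omega|\Phi^*(\alpha)\qquad\text{for all }M\ge0 .
\]
Since $D$ is $1$-Lipschitz with respect to the $L^1$ norm, it follows that $m(M)/M\to\kappa_NaL_a$ as $M\to+\infty$. Hence $m^*(T)=+\infty$ for $T<\kappa_NaL_a$. For $T>\kappa_NaL_a$ the convex function $m^*$ is finite, hence continuous, and the supremum defining it is attained. Lemmas~\ref{lower} and~\ref{upper} now show that for $L\ne L_a$ the infimum in Problem~\ref{P2} is $m^*(\kappa_NaL)$.

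Let $L>L_a$ and suppose that this infimum is positive. Then it equals $m(M)-\kappa_NaLM$ for some $M>0$. Also $b<a$, since otherwise $m(M)=\kappa_NaL_aM$. A competitor of positive measure has strictly larger compliance, by Lemma~\ref{lower}. So does a competitor of measure zero, since its compliance is at least $m(M)$. Thus every solution has zero compliance, and \eqref{Lb} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
A set of finite $\Hs^d$ measure is $\Hs^{N-1}$-null. If $a<+\infty$, then $\Theta=+\infty$, and (i) follows from Lemma~\ref{lower}. We assume from now on that $a=+\infty$, so that $\Phi^*$ is finite. For $q>0$ and $0<r<\rho_q:=q^{1/(N-1)}$, the substitution $\sigma=q\rho^{1-N}$ gives
\begin{equation}\label{subst}
\int_r^{\rho_q}\Phi^*(q\rho^{1-N})\rho^{N-1}\,d\rho=\frac{q^{N'}}{N-1}\,J(qr^{1-N}).
\end{equation}

\emph{Step 1. Proof of (i).} Choose $c>0$ with $J(s)\ge(N-1)cs^\gamma$ for large $s$. Fix $k>0$ and put $\tau=ck^{\gamma+1/(N-1)}$. For small $r$, let $q=kr^d$ and
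\[
\varphi_r(x)=\min\Bigl\{\tau,\ \int_{|x|}^\infty1_{(r,\rho_q)}(\rho)\,\frac{\Phi^*(q\rho^{1-N})}{q\rho^{1-N}}\,d\rho\Bigr\}.
\]
This function is Lipschitz and is supported in $\overline B_{\rho_q}$. As $r\to0$ we have $\rho_q\to0$ and $qr^{1-N}\to+\infty$. By \eqref{subst}, for small $r$ and $|x|\le r$ the integral is at least $cq^{1/(N-1)}(qr^{1-N})^\gamma=\tau$. So $\varphi_r=\tau$ on $B_r$.

Since $\Phi^*(s)/s$ is nondecreasing, the formula $\Phi(t)=\sup_{s\ge0}(st-\Phi^*(s))$ gives $\Phi(\Phi^*(\sigma)/\sigma)\le\Phi^*(\sigma)$. It follows that
\[
\int\Phi(|\nabla\varphi_r|)\,dx\le\int q|x|^{1-N}|\nabla\varphi_r|\,dx=N\omega_Nk\tau r^d .
\]

Let $\Hs^d(\Sigma)<+\infty$. There is a constant $A$ such that $\Sigma$ has finite coverings by open balls $B_{r_i}(x_i)$ centered on $\Sigma$, with arbitrarily small radii and $\sum r_i^d\le A$. The function $\eta=\max_i\varphi_{r_i}(\cdot-x_i)$ equals $\tau$ near $\Sigma$ and satisfies $\int\Phi(|\nabla\eta|)\le N\omega_NAk\tau$. Its support lies in an arbitrarily small neighborhood of $\Sigma$.

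We now stack such functions, as in the proof in \cite[Section 4.7]{EG} that sets of finite $\Hs^{N-p}$ measure have zero $p$-capacity. Given $M>0$, choose $n=\lceil M/\tau\rceil$ of them, each supported in the interior of the set where the preceding one equals $\tau$. At almost every point at most one of their gradients is nonzero. Their sum $\psi$ is at least $M$ near $\Sigma$, and $\int\Phi(|\nabla\psi|)\le N\omega_NAk(M+\tau)$. Apply Lemma~\ref{trunc} and let the support of $\psi$ shrink to the null set $\Sigma$. This gives
\[
C_\Phi(\Sigma)\ge m(M)-N\omega_NAk(M+\tau).
\]
Letting $k\to0$ and then $M\to+\infty$, we obtain $C_\Phi(\Sigma)\ge C_\Phi(\emptyset)$. The reverse inequality is immediate.

\emph{Step 2. One concentration step when $\Theta=0$.} Let $U\subset\Omega$ be open, let $g$ be bounded with compact support in $U$, and let $k,\varepsilon>0$. We claim that there are a bounded field $y$ and a finite union $U'$ of open balls of radii $r_i$, with $\overline{U'}\subset U$, such that $g+\dv y$ is a bounded function with compact support in $U'$, and
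\[
\sum_ir_i^d\le2^d\varepsilon,\qquad\int\Phi^*(k|y|)\,dx\le\varepsilon .
\]

Take the cubes $Q$ of a grid of small side $\ell$ that meet $\spt g$. They lie in $U$, and their number is at most $|\Omega|\ell^{-N}$. Put $r=(\varepsilon\ell^N/|\Omega|)^{1/d}=o(\ell)$. In each cube, with the center as origin, apply Lemma~\ref{cube} to
\[
V(x)=\frac{\int_Qg}{N\omega_N}\;\frac{x}{\max\{r,|x|\}^N}.
\]
Let $y$ be the sum of the resulting fields, and let $U'$ be the union of the balls of radius $2r$ about the centers. Only the energy bound remains to be checked.

In $Q$ we have $k|y|\le q\max\{r,|x|\}^{1-N}$ with $q=C_1\ell^N$; here and below the constants do not depend on $\ell$. Put $s=qr^{1-N}=C_2\ell^{-N(N-1-d)/d}$. Then $s\to+\infty$ as $\ell\to0$, and
\[
r^N=(q/s)^{N'},\qquad q^{1/(N-1)}=C_3s^{-\gamma}.
\]
Split $Q$ into the regions $|x|<r$, $r\le|x|<\rho_q$ and $|x|\ge\rho_q$. Use \eqref{subst} in the second, and the bound $\Phi^*(\sigma)\le\Phi^*(1)\sigma$ for $\sigma\le1$ in the third. This gives
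\[
\int_Q\Phi^*(k|y|)\,dx\le Cq^{N'}\bigl(s^{-N'}\Phi^*(s)+J(s)\bigr)+Cq\ell\le Cq^{N'}J(2s)+Cq\ell ,
\]
where the last inequality uses the monotonicity of $\Phi^*$. Summing over the cubes, we get $\int\Phi^*(k|y|)\le C(s^{-\gamma}J(2s)+\ell)$. Since $\Theta=0$, this is at most $\varepsilon$ for suitable arbitrarily small $\ell$.

\emph{Step 3. Proof of (ii).} Let $\varepsilon>0$. Choose $\delta>0$ with $|\Omega|\Phi^*(2\delta)\le\varepsilon$, and a bounded $g_0$ with compact support in $U_0=\Omega$ such that $\|f-g_0\|_N\le\delta I_N$. For $n\ge1$, apply Step 2 to $(U_{n-1},g_{n-1})$ with the parameters $2^{n+1}$ and $\varepsilon/n$. This produces $y_n$, $U_n$ and $g_n=g_{n-1}+\dv y_n$. The set $\Sigma=\bigcap_{n\ge1}\overline{U_n}$ is compact, and $\Hs^d(\Sigma)=0$.

If $u\in\Lc(\Omega\setminus\Sigma)$, then $ug_n=0$ for some $n$, so that $\int g_0u=\sum_{j=1}^n\int y_j\cdot\nabla u$. By \eqref{sob}, Young's inequality and the convexity of $\Phi^*$,
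\[
W(u)\le\int_\Omega\Phi^*\Bigl(\delta+\sum_{j=1}^n|y_j|\Bigr)dx\le\frac12|\Omega|\Phi^*(2\delta)+\sum_{j=1}^n2^{-j-1}\int\Phi^*(2^{j+1}|y_j|)\,dx\le\varepsilon .
\]
Hence $C_\Phi(\Sigma)\le\varepsilon$, and both problems have infimum zero. A solution of either would satisfy $C_\Phi(\Sigma)=\Hs^{N-1}(\Sigma)=0$, and by Remark~\ref{zero} this forces $C_\Phi(\emptyset)=0$.
\end{proof}

\end{document}
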